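# Deep Convolutional Networks for Inverse Problems: Limits of Kernel-Norm Bounds and Regularizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Amjad, Lyu and Rodrigues bound the generalization error of a network that solves an inverse problem by a product of layer norms. For convolutional layers they control this product by orthogonalizing the reshaped kernels. We determine how small the resulting product $K$ can be if the network is also accurate. At a fixed number of channels, every depth-$d$ network that reconstructs a source of positive entropy per pixel has $K\ge \exp(\Omega(\sqrt d))$, whatever its weights, biases and 1-Lipschitz activations. This rate is attained. For a super-resolution problem, the least possible $K$ is $\exp(\Theta(\sqrt d))$ with finitely many grey levels and $\exp(\Theta(d))$ with a continuum of them. We also show that the coefficient $K$ of the noise in the generalization bound cannot be improved by more than a constant factor.

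## 1 Introduction

Convolutional networks are a standard tool for recovering an image $\mathbf x$ from an observation $\mathbf y=\mathcal F(\mathbf x)+\mathbf n$. Amjad, Lyu and Rodrigues [1] gave a generalization bound for this setting. It involves the noise level, the covering number of the signal set and the product of the spectral norms of the layers. They read it as suggesting that depth is harmless, or even helpful, when each norm is kept below one.

For a convolutional layer, they replace the spectral norm by a multiple of the norm of the reshaped kernel, and they add a penalty that makes this kernel orthogonal. The bound then depends on the network through one number, which we call the *kernel product* $K$. The approach can succeed only if some network with small $K$ solves the inverse problem. We show that at large depth no such network exists. We make three contributions.

- ***Lower bound for approximate reconstruction.*** *With $d$ layers of $h\times h$ kernels and a fixed number of channels, reconstructing a source of $H$ nats per pixel requires $\log K\gtrsim h\sqrt{dH}$ at large depth. The covering number in the bound of [1] therefore also forces the norm factor in that bound to grow.*
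- ***Matching networks.*** *ReLU networks attain this order in $d$, $h$ and $H$ on a super-resolution problem. For exact recovery of a continuum of images, $\log K$ is linear in $d$, and we also find its sharp dependence on the number of channels.*
- ***Consequences for regularization.*** *The coefficient $K$ in the generalization bound is needed even for exactly orthogonal kernels. No scaling of the orthogonality penalty gives both accuracy and a depth-independent bound.*

Section 2 reviews earlier work and Section 3 fixes the model. Section 4 states the lower bounds, Section 5 applies them to regularization, and Section 6 gives the matching examples. Section 7 concludes. The longer proofs are in the Appendix.

Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix, and $\|\cdot\|_F$ is the Frobenius norm. We write $\operatorname{Var}$ for the trace of a covariance matrix and $I(\cdot\,;\cdot)$ for mutual information. Logarithms are natural. The letter $C$ denotes an absolute constant that may change between occurrences.

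## 2 Related Work

The bound of [1] rests on the robustness framework of Xu and Mannor [2]. Its estimate for a convolution comes from Cisse et al. [3] and Tsuzuku et al. [4]. Sedghi et al. [5] compute the exact spectral norm.

The kernel estimate is known to be loose for a given layer. Wang et al. [6] show that an orthogonal kernel need not give an orthogonal convolution. Li et al. [7] construct orthogonal convolutions to avoid gradient attenuation. Trockman and Kolter [8] nevertheless found kernel orthogonalization effective in experiments, and suggested that the difference may only show at greater depth. These works do not bound what the best deep nonlinear network can do under the kernel constraint. Looseness in each layer does not settle that question: dense ReLU networks with spectral norms at most one approximate every 1-Lipschitz map [9].

The closest results on mechanism concern signal propagation. Luo et al. [10] relate receptive fields to random walks. Xiao et al. [11] show that wide random convolutional networks with spatially uniform weight variance attenuate the nonconstant Fourier modes. Oono and Suzuki [12] prove exponential loss of information for ReLU graph networks with a fixed aggregation matrix. Our networks may choose their filters and activations, and exponential loss turns out to be false for them at finite precision. We know of no earlier lower bound that grows with depth for the kernel product of all accurate networks.

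We borrow three ideas. The main proof uses Eldan's measure decomposition [13], in the form given by El Alaoui and Montanari [14]. The bound for exact recovery uses volume contraction, as in dimension estimates for attractors [15]. The construction uses the Cantor-set encoding of Siegelmann and Sontag [16].

## 3 Problem Setup

Images are real functions on the pixel grid $(\mathbb Z/N\mathbb Z)^2$. A signal $\mathbf x$ lies in a compact set $\mathcal X$ of images. We observe
$$\mathbf y=\mathcal F(\mathbf x)+\mathbf n,$$
where $\mathcal F$ is $L$-Lipschitz and $\|\mathbf n\|\le\eta$. The pair $(\mathbf x,\mathbf y)$ has law $\mu$. A regressor $\Xi$ has expected loss $l_{\exp}(\Xi)=\mathbb E\|\Xi(\mathbf y)-\mathbf x\|$. Its generalization error $GE$ is the absolute difference between this and its average loss on $m$ independent training pairs.

A convolutional layer with kernel side $h_i$ maps a multichannel image $\mathbf z$ to the image whose value at pixel $p$ is
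$$\phi_i\big(\tilde{\mathbf W}_i^T(\mathbf z_{p+u})_{u\in Q_i}+\mathbf b_{i,p}\big).$$
Here $Q_i$ is the centred $h_i\times h_i$ square, and $\tilde{\mathbf W}_i$ is the kernel reshaped to have one column per output channel. The activation $\phi_i$ is any 1-Lipschitz map of the channel space to itself. As in the network model of [1], the bias is an arbitrary vector, so it may depend on $p$.

**Definition 1 (Kernel product).** Let $h\ge3$ be odd. A *$(d,h,c)$-network* is a chain of such layers, each with at most $c$ output channels, and the last with one. Exactly $d$ layers, called *spatial*, have $h_i=h$. Any number of further layers have $h_i=1$. The *kernel product* is
$$K=\prod_i h_i\|\tilde{\mathbf W}_i\|.$$

The spectral norm of the $i$-th convolution is at most $h_i\|\tilde{\mathbf W}_i\|$. With this estimate, Theorem 3 of [1] reads as follows: with probability $1-\zeta$,
$$GE\le(1+K)(L\delta+2\eta)+M\sqrt{\frac{2\,\mathcal N(\delta/2;\mathcal X)\log2+2\log(1/\zeta)}{m}}. \tag{1}$$
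Here $M$ bounds the loss and $\mathcal N(r;\mathcal X)$ is the covering number at radius $r$.

**Definition 2 (Rate per pixel).** We set
$$H_\mu(\varepsilon)=N^{-2}\inf I(\mathbf x;\hat{\mathbf x}),$$
where the infimum is over random images $\hat{\mathbf x}$ with $\mathbb E\|\mathbf x-\hat{\mathbf x}\|\le\varepsilon N$. An error of $\varepsilon N$ is a root-mean-square error of $\varepsilon$ per pixel.

## 4 Lower Bounds

We first check that $K$ belongs in (1).

**Proposition 1 (The noise term is tight).** *Fix $d\ge2$, $h$, $m$, $\eta$, $\alpha>0$ and $\xi\in(0,1)$. For large $N$ there are a problem with $\mathcal X=\{0\}$ and a learning algorithm with the following properties. The algorithm returns a $d$-layer ReLU network with $\tilde{\mathbf W}_i^T\tilde{\mathbf W}_i=\mathbf I/\alpha$ in every layer. Its training loss is always zero, and $GE\ge(1-\xi)K\eta$.*

*Proof.* See Appendix.

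The remaining way to make (1) small is to find an accurate network with small $K$. The obstacle is that $K$ controls more than the Lipschitz constant. Assume $K>0$, since otherwise the network is constant. Let $\mathbf z^i$ be the output of layer $i$ divided by $\prod_{j\le i}h_j\|\tilde{\mathbf W}_j\|$, and let $\mathbf z^0=\mathbf y$. Let $P_t$ be the law of a $t$-step random walk on the grid, with steps uniform on the centred $h\times h$ square.

**Lemma 1 (Diffusion).** *If $t$ of the layers $i+1,\dots,j$ are spatial, then for all $\mathbf y,\mathbf y'$ and $p$,*
$$\|\mathbf z^j_p(\mathbf y)-\mathbf z^j_p(\mathbf y')\|^2\le\sum_qP_t(p-q)\,\|\mathbf z^i_q(\mathbf y)-\mathbf z^i_q(\mathbf y')\|^2. \tag{2}$$

*Proof.* For a single normalized layer with kernel side $h_j$, the left side is at most $h_j^{-2}$ times the sum of the squared input differences over $p+Q_j$. Now iterate. ∎

The lower bounds use only (2) and the number of channels. They therefore also hold with zero padding and without weight sharing. Our main result is the following.

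**Theorem 1 (Approximate reconstruction).** *Suppose that $\operatorname{Var}(\mathbf y)\le v^2N^2$ and that a $(d,h,c)$-network has $l_{\exp}\le\varepsilon N$, where $\varepsilon>0$. Put $H=H_\mu(2\varepsilon)$. Then*
$$\log\Big(e+\frac{Kv}{\varepsilon}\Big)\ge\frac1C\min\left\{h\sqrt{\frac{dH}{c^3\log(2c)}},\ \ \frac dc,\ \ \frac{N^2H}{c^2\log(2c)}\right\}. \tag{3}$$

*Proof.* See Appendix.

For deep networks on large images, the first term is the minimum. The theorem assumes no stationarity, independence or density of the source.

The proof cuts the network into stretches of $t$ spatial layers. In each stretch, we reveal about $1/(th^2)$ nats per pixel and show that the conditional variance then falls by a constant factor, for fixed $c$. About $\log K$ stretches determine the output to within the target error. Taking $t\approx d/\log K$ gives $H\lesssim(\log K)^2/(dh^2)$.

The result can also be stated with the covering numbers that appear in (1).

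**Corollary 1 (Covering numbers).** *Suppose that $\|\mathcal F(\mathbf x)\|\le vN$ and $\|\Xi(\mathcal F(\mathbf x))-\mathbf x\|\le\varepsilon N$ for all $\mathbf x\in\mathcal X$. If $\mathcal N(8\varepsilon N;\mathcal X)\ge4$, then (3) holds with*
$$H=\frac1{2N^2}\log\frac{\mathcal N(8\varepsilon N;\mathcal X)}4 .$$

*Proof.* See Appendix.

Exact recovery of a continuum of signals costs more.

**Theorem 2 (Exact reconstruction).** *Let $\Xi$ be a $(d,h,c)$-network. Suppose that $\Xi(\mathcal F(\mathbf x))=\mathbf x$ on a nonempty subset of $\mathcal X$ that is open in a subspace of dimension $\rho N^2$.*

1. *If $\rho N^2\ge40c$, then $KL\ge2^{\lfloor d/t\rfloor}$, where $t=\lceil40c/(\rho h^2)\rceil$.*
2. *If $N^2\ge dh^2$, then $KL\ge h\sqrt{\rho d/10}$, however large $c$ is.*

*Proof.* See Appendix.

Theorem 2 is proved by studying Jacobians. Its exponential rate fails for finite signal sets, as Section 6 shows, which is why Theorem 1 needs a different argument.

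## 5 Consequences for Regularization Strategies

Suppose that all layers are spatial. The weight orthogonalization penalty of [1] is
$$\mathcal R_\alpha=\sum_{i=1}^d\big|\tilde{\mathbf W}_i^T\tilde{\mathbf W}_i-\mathbf I/\alpha\big|,$$
where $|\cdot|$ is the entrywise $\ell_1$ norm and $\alpha>0$ is a scale. The entrywise norm dominates the spectral norm. So $\|\tilde{\mathbf W}_i\|^2$ is at most $1/\alpha$ plus the $i$-th summand, and
$$2\log K\le d\log(h^2/\alpha)+\alpha\mathcal R_\alpha. \tag{4}$$

**The case $\alpha\ge h^2$.** Zero penalty gives $K\le1$, so the first term of (1) does not grow with depth. However, let $N^2\ge dh^2$ and $d>Cc\log(e+v/\varepsilon)$. By Theorem 1, loss $\varepsilon N$ is then possible only if
$$H_\mu(2\varepsilon)\le\frac{Cc^3\log(2c)\,\log^2(e+v/\varepsilon)}{dh^2}.$$
Such networks can only reconstruct sources of $O(1/d)$ nats per pixel. For a source of fixed positive rate, (3) and (4) show that every accurate network pays a penalty $\mathcal R_\alpha=\Omega(\sqrt d)$.

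**The case $\alpha<h^2$.** Zero penalty gives $K=(h^2/\alpha)^{d/2}$. Even if $\alpha$ is tuned to the depth, accuracy requires $K\ge\exp(\Omega(\sqrt d))$. By Proposition 1, the same constraint then admits a problem with generalization error $\eta\exp(\Omega(\sqrt d))$.

These conclusions concern the kernel estimate. They do not apply to the version of (1) with exact spectral norms, in which an identity layer has norm one, or to networks with skip connections.

## 6 Matching Networks for Super-Resolution

Let $s$ divide $N$, and partition the grid into $s\times s$ cells. Let $\mathcal X_B$ consist of the images that are constant on cells and take values in $\{0,2^{-B},\dots,1-2^{-B}\}$. These images carry $B/s^2$ bits per pixel. Define $\mathcal X_\infty$ in the same way, with values in $[0,1]$.

The operator $\mathcal F$ keeps the top left pixel of each cell and sets the others to zero. There is no noise. Let $K_B^*$ be the infimum of $K$ over ReLU $(d,h,c)$-networks, with linear last layer, that invert $\mathcal F$ exactly on $\mathcal X_B$.

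**Theorem 3 (Optimal kernel product).** *Fix $h$, $s$, $B<\infty$ and $c\ge4$. For every large enough $d$, there is an $R$ such that, for all large multiples $N$ of $R$,*
$$\frac{h}{Cs}\sqrt{\frac{Bd}{c^3\log(2c)}}\ \le\ \log K_B^*\ \le\ \frac{Ch}{s}\sqrt{\frac{Bd}{c}}. \tag{5}$$
*If $cs^2\ge32h^2$, then with the same quantifiers*
$$\frac{dh^2}{Ccs^2}\ \le\ \log K^*_\infty\ \le\ \frac{Cdh^2}{cs^2}. \tag{6}$$

*Proof.* See Appendix.

The network for (5) packs all the bits of an $R\times R$ block into a few real numbers. It spreads these numbers smoothly over the block, where they survive $d$ layers at a cost of about $dh^2/R^2$ in $\log K$. Unpacking costs about $BR^2/(cs^2)$. Balancing the two costs gives the square root.

The construction uses only $O(\sqrt d)$ layers with $1\times1$ kernels. Padding each of them to size $h\times h$ adds $\log h$ to $\log K$. So for fixed $h,s,B,c$, the order $\Theta(\sqrt d)$ also holds when every layer must be spatial.

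## 7 Conclusions

The kernel form of the bound in [1] cannot be made independent of depth for accurate convolutional networks of fixed width. Its best possible growth is $\exp(\Theta(\sqrt d))$ at finite precision, and $\exp(\Theta(d))$ for exact recovery of a continuum.

Three limitations remain. The two sides of (5) differ by a factor of order $c\sqrt{\log(2c)}$, so the sharp dependence on the number of channels is open there. The constructions use biases that depend on the pixel. Finally, the constants in Theorem 1 are too large to constrain a three-layer network such as the one tested in [1].

## Appendix

For a ReLU layer, *masking* a pixel means giving it a bias so negative that its output is zero on all the inputs considered. Masking does not change $K$.

### Proof of Proposition 1

Take $n$ squares of side $\ell>dh$, at mutual distances greater than $2dh$. Let the noise be $\eta/\ell$ times the indicator of a uniformly chosen square. Use one channel, and set every kernel entry to $1/(h\sqrt\alpha)$. Then $\tilde{\mathbf W}_i^T\tilde{\mathbf W}_i=1/\alpha$, and each layer multiplies positive constant images by $h/\sqrt\alpha$.

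In the first layer, the algorithm masks all pixels within distance $h$ of a training square. All other biases are zero. The output on every training input is then zero. On an unseen square, the output equals $K\eta/\ell$ on a subsquare of side at least $\ell-dh$. Hence
$$GE\ge(1-m/n)(1-dh/\ell)K\eta .$$
Take $n$ and $\ell$ large. ∎

### Proof of Theorem 1

Write
$$\theta_t=\frac1{th^2}+\frac1{N^2}.$$
We need three lemmas. The first says that $P_t$ is flat and can be dominated using a coarse grid.

**Lemma 2.** *For $t\ge1$ we have $\max P_t\le5\theta_t$. For $t\ge2$ and $0<\kappa\le1$, there are $n\le96\theta_tN^2/\kappa$ pairs of nonnegative functions $\lambda_j,G_j$ on the grid such that*
$$\sum_j\lambda_j(q)=1,\qquad\sum_pG_j(p)\le(1+\kappa)^2,\qquad P_t(p-q)\le\sum_j\lambda_j(q)G_j(p).$$

*Proof.* Let $\pi_t$ be the law on $\mathbb Z$ of one coordinate of the walk, and let $\bar\pi$ be its reduction modulo $N$. Then $P_t=\bar\pi\otimes\bar\pi$. The law $\pi_t$ is symmetric and unimodal, and $\max\pi_t\le2/(h\sqrt t)$ by [17, inequality (5)].

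Each superlevel set of $\pi_t$ is an interval. An interval of $\ell$ integers meets a residue class at most $1+\ell/N$ times. Integrating over levels gives $\max\bar\pi\le2/(h\sqrt t)+1/N$. The first claim follows by Cauchy–Schwarz.

By unimodality, the first difference of $\pi_t$ has $\ell_1$ norm $2\max\pi_t$. For $t\ge2$, write $\pi_t=\pi_{t_1}*\pi_{t_2}$ with $t_1,t_2\ge t/3$. The centred second difference then satisfies
$$\|\nabla^2\bar\pi\|_1\le\|\nabla^2\pi_t\|_1\le 48/(th^2).$$

Put $a=\lceil\sqrt{\kappa th^2/48}\,\rceil$, so that $a(a-1)\le\kappa th^2/24$. Choose $\lceil N/a\rceil$ nodes on $\mathbb Z/N\mathbb Z$ with gaps at most $a$. On a gap, the error in linearly interpolating $q\mapsto\bar\pi(p-q)$ is at most
$$E(p)=\frac a4\sum_{k\text{ interior to the gap}}|\nabla^2\bar\pi(p-k)|.$$
Moreover, $\sum_pE(p)\le12a(a-1)/(th^2)\le\kappa/2$.

To a node $q_j$, assign its interpolation weight $\lambda_j$ and the function $\bar\pi(\cdot-q_j)$ plus the functions $E$ of its two adjacent gaps. This gives the one-dimensional statement, with total mass at most $1+\kappa$. Now take tensor products. The number of pairs is
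$$\lceil N/a\rceil^2\le2N^2/a^2+2\le96\theta_tN^2/\kappa.\qquad∎$$

The second lemma is an averaged analogue of Jung's theorem. A contraction into $\mathbb R^c$ must lose some variance if its input has nearly constant norm and is spread over many more than $c$ directions.

**Lemma 3.** *Let $(\mathbf w,\mathbf f)$ and $(\mathbf w',\mathbf f')$ be independent copies of a pair of random vectors, with $\mathbf f\in\mathbb R^c$. Suppose that almost surely $\|\mathbf w\|^2\le U$ and $\|\mathbf f-\mathbf f'\|\le\|\mathbf w-\mathbf w'\|$. Then*
$$(1+1/c)\operatorname{Var}(\mathbf f)^2\le U^2+\|\operatorname{Cov}\mathbf w\|_F^2.$$

*Proof.* We may centre $\mathbf f$. Expanding, and using $\|\operatorname{Cov}\mathbf f\|_F^2\ge\operatorname{Var}(\mathbf f)^2/c$, gives
$$\mathbb E\|\mathbf f-\mathbf f'\|^4=2\mathbb E\|\mathbf f\|^4+2\operatorname{Var}(\mathbf f)^2+4\|\operatorname{Cov}\mathbf f\|_F^2\ge4(1+1/c)\operatorname{Var}(\mathbf f)^2.$$

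Let $\mathbf a=\mathbb E\mathbf w$ and $\mathbf\Sigma=\operatorname{Cov}\mathbf w$. Since $\|\mathbf w-\mathbf w'\|^2\le2(U-\langle\mathbf w,\mathbf w'\rangle)$,
$$\tfrac14\mathbb E\|\mathbf w-\mathbf w'\|^4\le U^2-2U\|\mathbf a\|^2+\|\mathbf a\|^4+2\mathbf a^T\mathbf\Sigma\mathbf a+\|\mathbf\Sigma\|_F^2.$$
Finally, $\mathbf a^T\mathbf\Sigma\mathbf a\le\|\mathbf a\|^2\operatorname{tr}\mathbf\Sigma\le\|\mathbf a\|^2(U-\|\mathbf a\|^2)$. So the right side is at most $U^2+\|\mathbf\Sigma\|_F^2$. ∎

We also use Eldan's decomposition [13], as stated in [14, Theorem 1] with $\mathbf Q=\mathbf I/\gamma$. Let $\mathbf u$ be a square-integrable random vector and let $\gamma>0$. Put $O=(\tau,\sqrt{\tau\gamma}\,\mathbf u+\mathbf g)$, where $\tau$ is uniform on $[1,2]$, $\mathbf g$ is standard Gaussian, and $\mathbf u,\tau,\mathbf g$ are independent. Then
$$I(\mathbf u;O)\le\tfrac12\log\det(\mathbf I+2\gamma\operatorname{Cov}\mathbf u)\le\gamma\operatorname{Var}(\mathbf u),\qquad\mathbb E\big[\operatorname{Cov}(\mathbf u\mid O)^2\big]\preceq\gamma^{-1}\operatorname{Cov}\mathbf u. \tag{7}$$

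Call $S$ *side information* if it is generated from $\mathbf y$ and independent randomness. Put
$$V(\mathbf z\mid S)=\mathbb E\|\mathbf z-\mathbb E[\mathbf z\mid S]\|^2 .$$

**Lemma 4.** *Let $\mathbf z$ and $\mathbf z^+$ be the normalized features before and after a stretch with $t\ge2$ spatial layers. For any side information $S$, there is side information $S^+$ such that*
$$V(\mathbf z^+\mid S^+)\le e^{-1/(4c)}\,V(\mathbf z\mid S),\qquad I(\mathbf y;S^+)\le I(\mathbf y;S)+Cc\log(2c)\,\theta_tN^2.$$

*Proof.* Put $\theta=\theta_t$, $\kappa=1/(48c)$, $\mathbf u=\mathbf z-\mathbb E[\mathbf z\mid S]$ and $V=\mathbb E\|\mathbf u\|^2$. If $V=0$, take $S^+=S$.

Otherwise, let $\mathbf D_p$ be the diagonal matrix that multiplies pixel $q$ by $P_t(p-q)$. Put $\mathbf w_p=\mathbf D_p^{1/2}\mathbf u$. For a fixed value of $S$, inequality (2) says that $\mathbf z_p^+$ is a 1-Lipschitz function of $\mathbf w_p$.

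*Step 1: reveal local energies.* With the functions of Lemma 2, put
$$e_j=\sum_q\lambda_j(q)\|\mathbf u_q\|^2,\qquad\Delta=\kappa V/n,\qquad T_j=\lfloor e_j/\Delta\rfloor.$$
We have $\sum_j\mathbb Ee_j=V$, so the average of the numbers $\mathbb ET_j$ is at most $1/\kappa$. A nonnegative integer variable with mean $a$ has entropy at most $1+\log(1+a)$. By concavity, $T=(T_j)_j$ has entropy at most
$$n\big(1+\log(1+1/\kappa)\big)\le Cc\log(2c)\,\theta N^2.$$
The numbers $U_p=\Delta\sum_j(T_j+1)G_j(p)$ are determined by $T$. Lemma 2 gives
$$\|\mathbf w_p\|^2\le U_p,\qquad\mathbb E\sum_pU_p\le(1+\kappa)^3V. \tag{8}$$

*Step 2: reveal a noisy copy.* Put $\gamma=5\theta N^2/(2\kappa V)$. Let $O$ be the observation of $\mathbf u$ in (7), and set $S^+=(S,T,O)$. We apply (7) conditionally on $(S,T)$. Its first part gives
$$I(\mathbf y;O\mid S,T)\le\gamma V=120\,c\,\theta N^2.$$
Together with Step 1, this proves the information bound.

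Let $\mathbf\Sigma=\operatorname{Cov}(\mathbf u\mid S^+)$. Since $\|\mathbf D_p\|\le5\theta$,
$$\|\operatorname{Cov}(\mathbf w_p\mid S^+)\|_F^2=\operatorname{tr}(\mathbf D_p\mathbf\Sigma\mathbf D_p\mathbf\Sigma)\le5\theta\operatorname{tr}(\mathbf D_p\mathbf\Sigma^2).$$
By (7) and (8), the expectation of this quantity given $(S,T)$ is at most
$$\frac{5\theta}\gamma\operatorname{tr}\big(\mathbf D_p\operatorname{Cov}(\mathbf u\mid S,T)\big)\le\frac{5\theta U_p}{\gamma}.$$

*Step 3: contract.* Apply Lemma 3 to $(\mathbf w_p,\mathbf z_p^+)$ conditionally on $S^+$. Jensen's inequality then gives
$$\sqrt{1+1/c}\;\mathbb E\big[\operatorname{Var}(\mathbf z_p^+\mid S^+)\,\big|\,S,T\big]\le\sqrt{U_p^2+5\theta U_p/\gamma}\le U_p+\frac{5\theta}{2\gamma}.$$
Sum over $p$, take expectations and use (8):
$$\sqrt{1+1/c}\;V(\mathbf z^+\mid S^+)\le\big((1+\kappa)^3+\kappa\big)V\le e^{1/(12c)}V.$$
Since $\frac12\log(1+1/c)\ge\frac{\log2}{2c}\ge\frac1{3c}$, the variance bound follows. ∎

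We now prove the theorem. If $K=0$, the network is constant and $H=0$. Otherwise put
$$\Lambda=\log(e+Kv/\varepsilon),\qquad k=\lceil8c\Lambda\rceil\le9c\Lambda .$$
If $d<2k$, then $\Lambda>d/(18c)$ and (3) holds. So assume $d\ge2k$. Then $t=\lfloor d/k\rfloor\ge\max\{2,d/(2k)\}$.

Start with constant side information, and apply Lemma 4 to $k$ consecutive stretches of $t$ spatial layers. Let $S$ be the resulting side information. The remaining normalized layers are 1-Lipschitz by (2), so they do not increase $V(\cdot\mid S)$. Hence
$$V(\Xi(\mathbf y)\mid S)\le K^2e^{-k/(4c)}v^2N^2\le K^2e^{-2\Lambda}v^2N^2\le\varepsilon^2N^2.$$

The image $\hat{\mathbf x}=\mathbb E[\Xi(\mathbf y)\mid S]$ therefore satisfies $\mathbb E\|\mathbf x-\hat{\mathbf x}\|\le2\varepsilon N$. By data processing,
$$H\le\frac{I(\mathbf y;S)}{N^2}\le Ckc\log(2c)\,\theta_t\le C\log(2c)\left(\frac{c^3\Lambda^2}{dh^2}+\frac{c^2\Lambda}{N^2}\right).$$
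One of the two terms on the right is at least $H/2$, which gives (3). ∎

### Proof of Corollary 1

Let $\mathbf x$ be uniform on a finite set $\mathcal P\subset\mathcal X$ whose points are at least $8\varepsilon N$ apart, and let $\mathbf y=\mathcal F(\mathbf x)$. Suppose that $\mathbb E\|\mathbf x-\hat{\mathbf x}\|\le2\varepsilon N$. By Markov's inequality, the point of $\mathcal P$ nearest to $\hat{\mathbf x}$ is $\mathbf x$ with probability at least $1/2$. Fano's inequality gives
$$N^2H_\mu(2\varepsilon)\ge\tfrac12\log|\mathcal P|-\log2. \tag{9}$$
A maximal such set has at least $\mathcal N(8\varepsilon N;\mathcal X)$ points. Now apply Theorem 1. ∎

### Proof of Theorem 2

Put $r=\rho N^2$. By Rademacher's theorem, the maps $\mathbf x\mapsto\mathbf z^i(\mathcal F(\mathbf x))$ on the given open set are all differentiable at some common point. At that point, the Jacobian of the input has norm at most $L$, and $K$ times the last Jacobian is an isometry.

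Let $\mathbf J$ and $\mathbf J^+$ be the Jacobians before and after a stretch with $t$ spatial layers. With $\mathbf D_p$ as in Lemma 4, differentiating (2) gives
$$\|(\mathbf J^+\mathbf a)_p\|\le\|\mathbf D_p^{1/2}\mathbf J\mathbf a\|\quad\text{for all }\mathbf a.$$
So $(\mathbf J^+\mathbf a)_p=\mathbf M_p\mathbf D_p^{1/2}\mathbf J\mathbf a$ for some matrix $\mathbf M_p$ with norm at most one and at most $c$ rows. Stacking over $p$ and using Lemma 2, we get
$$\mathbf J^+=\mathbf T\mathbf J,\qquad\|\mathbf T\|_F^2\le5c\,\theta_tN^2. \tag{10}$$

In part 1 we have $\theta_t\le\rho/(20c)$, so $\|\mathbf T\|_F^2\le r/4$. By the inequality of arithmetic and geometric means, the product of the $r$ largest singular values of $\mathbf T$ is at most $2^{-r}$. Thus each of $\lfloor d/t\rfloor$ consecutive stretches multiplies $r$-dimensional volume by at most $2^{-r}$. The remaining layers do not increase it. Hence $1\le(KL)^r2^{-r\lfloor d/t\rfloor}$.

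For part 2, apply (10) to the whole network. The output has one channel, so $c$ can be replaced by $1$. This gives
$$r=\|K\mathbf T\mathbf J\|_F^2\le5K^2L^2\theta_dN^2\le\frac{10K^2L^2N^2}{dh^2}.\qquad∎$$

### Proof of Theorem 3

**Lower bounds.** The lower bound in (6) is part 1 of Theorem 2, with $\rho=s^{-2}$, $L=1$ and $t\le41cs^2/h^2$.

For (5), let $n=N^2/s^2$ be the number of cells. The Gilbert–Varshamov bound gives a set $\mathcal P\subset\mathcal X_B$ whose members differ pairwise in at least $n/4$ cells, with
$$\log|\mathcal P|\ge n\Big(B\log2-\tfrac14\log(2^B-1)-0.563\Big)\ge nB/8.$$
Here $0.563$ bounds the binary entropy at $1/4$. The members of $\mathcal P$ are at least $2^{-B}N/2$ apart. With $\varepsilon=2^{-B-4}$, inequality (9) gives $H\ge B/(20s^2)$ for large $N$. Apply Theorem 1 with $v=1$. For large $d$, and then large $N$, the first term of (3) is the minimum. It also dominates $\log(1/\varepsilon)$, and the claim follows.

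**Building blocks.** Call $\log(h_i\|\tilde{\mathbf W}_i\|)$ the *cost* of a layer, so that costs add up to $\log K$. Let $R\ge2h$ be a multiple of $s$ that divides $N$. Tile the grid by $R\times R$ blocks made of whole cells.

We divide the channels into *lanes* that run in parallel through block-diagonal kernels. Doing so does not increase the cost. All values carried between the operations below are nonnegative, so ReLU leaves them unchanged.

*Storage.* In each block, fix a square *core* of side $\ell=R-(h-1)/2$, in the same position. Consider the spatial layer that averages each channel over the $h\times h$ window and masks all pixels outside the cores. Its cost is zero. It does not connect different cores, and on each core it acts as a symmetric nonnegative matrix $\mathbf A=\mathbf A_1\otimes\mathbf A_1$.

Take $f(j)=\sin(\pi j/(\ell+1))$ on $\{1,\dots,\ell\}$, extended by zero. Then $\|f(\cdot+u)-f\|\le\pi|u|\,\|f\|/(\ell+1)$. The mean of $u^2$ over a step of the walk is less than $h^2/12$, and $\ell+1\ge3R/4$. Therefore
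$$\frac{\langle f,\mathbf A_1f\rangle}{\|f\|^2}\ge1-\frac{\pi^2h^2}{24(\ell+1)^2}\ge1-\frac{3h^2}{4R^2}\ge e^{-h^2/R^2}.$$

For even $t\le d$, it follows that $\operatorname{tr}\mathbf A^t\ge e^{-2dh^2/R^2}$. So some pixel of the core, the *anchor*, has diagonal entry $g\ge R^{-2}e^{-2dh^2/R^2}$ in $\mathbf A^t$. Follow $t$ such layers by a $1\times1$ layer that multiplies by $1/g$ and masks everything except the anchors. This reproduces any bounded nonnegative input supported on the anchors, at cost at most
$$2dh^2/R^2+2\log R.$$

*Gathering and broadcasting.* Two channels can compute the sum over a translated $R\times R$ window. They repeatedly shift one channel by a pixel and add it to the other, first horizontally and then vertically. For a window containing the origin, this takes $O(R)$ layers, each of cost at most $\log(2h)$. We pad with identity layers so that their number does not depend on the window.

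Followed by a mask, this operation places the sum of each block at its anchor. With the reflected window, it copies an image supported on the anchors to all pixels of the corresponding blocks.

We gather, store and broadcast, in that order. We choose $t$, and add at most one spatial identity layer, so that there are exactly $d$ spatial layers. Each lane then holds its block sum at every pixel of the block. The total cost is at most
$$2dh^2/R^2+CR\log h. \tag{11}$$

**Upper bound in (6).** Take $R=s\lfloor\sqrt{c/2}\rfloor$, so that $R^2\ge cs^2/8\ge4h^2$. A block has at most $c/2$ cells, so each can have its own two-channel lane.

Copy $\mathbf y$ to all lanes, and mask each lane outside its own cells. Apply (11), mask in the same way again, and sum the lanes. The output is $\mathbf x$. Copying and summing cost at most $\log c$ together. Hence
$$\log K\le16dh^2/(cs^2)+CR\log h+\log c,$$
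and the last two terms do not depend on $d$.

**Upper bound in (5).** Use $\lfloor c/4\rfloor\ge c/8$ lanes of four channels. Share the cells of each block evenly among the lanes, and copy and mask $\mathbf y$ as before. In each block, a lane is responsible for at most
$$k=\big\lceil B+8BR^2/(cs^2)\big\rceil$$
bits, which we number $\beta_1,\beta_2,\dots$.

Write $\sigma$ for ReLU. For a bit $\beta$ and $a\in[0,1]$, we have
$$\sigma(\beta-1+a)=a\beta. \tag{12}$$
So a bias can multiply a bit by a weight that depends on the pixel.

*Encoding.* If $r\in[0,1)$ is a multiple of $2^{-B}$, its leading bit is
$$\beta=\sigma\big(2^B(r-\tfrac12)+1\big)-\sigma\big(2^B(r-\tfrac12)\big).$$
The update $r\leftarrow2r-\beta$ removes this bit. Repeat this $B$ times. Whenever a sampled pixel extracts the bit $\beta_j$, it adds $2\cdot3^{-j}\beta_j$ to an accumulator, using (12). Other pixels add zero.

Now apply (11) to the accumulators. Every pixel of the block receives
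$$r=\sum_j2\cdot3^{-j}\beta_j .$$

*Decoding.* This number lies in $[0,1/3]$ or in $[2/3,1]$, according to its first bit. That bit is therefore
$$\beta=\sigma(3r-1)-\sigma(3r-2),$$
and the update $r\leftarrow3r-2\beta$ removes it. Repeat this $k$ times. At step $j$, each pixel adds $a\beta_j$ to a fresh accumulator, using (12). Here $a$ is the binary place value of $\beta_j$ if that bit belongs to the pixel's cell, and $a=0$ otherwise. Summing the accumulators over the lanes gives $\mathbf x$.

*Cost.* Each encoding or decoding step takes two $1\times1$ layers within four channels. The first outputs $r$, the two ReLU terms, and the accumulator plus the previous increment. The second outputs the new $r$, the accumulator and the new increment (12). An encoding step costs at most $CB$, and a decoding step at most $C$. Altogether,
$$\log K\le\frac{2dh^2}{R^2}+C\Big(\frac{BR^2}{cs^2}+B^2+R\log h+\log c\Big).$$

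Let $R$ be the least multiple of $s$ above $(dh^2cs^2/B)^{1/4}$. For large $d$, we have $R\ge2h$, and the $O(R)$ shifting layers fit within the depth. The first two terms are then at most $C(h/s)\sqrt{Bd/c}$, and the others are $o(\sqrt d)$. ∎
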